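\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{lemma}[Thm]{Lemma}
\newtheorem{prop}[Thm]{Proposition}
\newtheorem{cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[Thm]{Definition}
\newtheorem{cond}[Thm]{Condition}
\newtheorem{rem}[Thm]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title[Circular law for dense balanced matrix series]{Circular law for dense balanced random matrix series with no approximate symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Centrosymmetric matrices fill only half of the space of matrices, and their circular law follows from an exact block decomposition. We treat linear structures that have no such decomposition. Let $M=\sum_k\xi_kA_k$ have polynomially many independent subgaussian coefficients, which may be discrete. Suppose that $\E MM^*=\E M^*M=I$, that the covariance of the entries has norm $O(1/n)$, and that two operators built from this covariance have a spectral gap, which excludes approximate symmetries. The covariance may be singular. We prove the circular law in probability when $\E[M\otimes M]=0$, and for real $M$ under a further smallness condition on the map $X\mapsto\E[MXM]$. In the complex case the gap is automatic for a balanced subspace of dimension at least $(1/2+\epsilon)n^2$, in any orthonormal basis. The fraction $1/2$ is optimal for the underlying least singular value bound. For complex Gaussian series, the same two operators give the variance in a central limit theorem for polynomial test functions.

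keywords: Circular law, Least singular value, Centrosymmetric matrix, Patterned random matrix, Linear eigenvalue statistics.
\end{abstract}

\maketitle

\section{Introduction}

For an $n\times n$ matrix $M$ with eigenvalues $\lambda_1,\dots,\lambda_n$, the empirical spectral distribution (ESD) and the linear eigenvalue statistic (LES) of a test function $f$ are
\[
\mu_M=\frac1n\sum_{i=1}^n\delta_{\lambda_i},\qquad \operatorname{L}_f(M)=\sum_{i=1}^nf(\lambda_i).
\]
A sequence of random matrices obeys the \emph{circular law} if $\mu_M$ converges weakly, in probability, to the uniform distribution on the unit disc.

For i.i.d.\ entries this law goes back to Girko \cite{Gi} and Bai \cite{Bai}, and Tao and Vu \cite{TV} proved it under a second moment. The main difficulty is a lower bound on the least singular value of $M-z$. The standard proofs expose one row while keeping the others fixed \cite{RV08}. Independent entries with unequal variances are treated in \cite{Co,CHNR,Han,HS}. Several kinds of dependence have also been handled, including exchangeable entries \cite{ACW}, block matrices \cite{NO}, and polynomials in independent matrices \cite{Han2}. Alt and Kr\"uger \cite{AK} allow general decaying correlations. They assume a lower bound on the covariance and a least singular value estimate, which they verify under a density hypothesis. For convolution operators on finite groups, Adamczak \cite{Ad} obtained the eigenvalue law for Gaussian entries. The Hermitian theory is much more general. It covers wide classes of repeated entries \cite{SSB} and of matrix series $\sum_k\xi_kA_k$ \cite{BBvH,BvH}.

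Our starting point is the work of Jana and Rani \cite{JR1} on centrosymmetric matrices, whose entries are i.i.d.\ subject to $x_{ij}=x_{n+1-i,n+1-j}$. They showed that the circular law survives these constraints, and that the variance of the LES is twice the i.i.d.\ value found in \cite{RS}; see also \cite{JR2}. Their argument splits the matrix into two blocks, each with independent entries. One would like to know what happens under other linear constraints, for instance when the entries are paired by some other rule. Then there are no blocks, no row is independent of the others, and the covariance vanishes on a positive proportion of the space of matrices.

In this article we prove the circular law for a class of such ensembles. The coefficients are subgaussian and may be discrete, and the structure is restricted only through its covariance (Condition \ref{cond}). The covariance must be balanced, bounded from above, and have no approximate symmetry. In the real case there is one further restriction. The proof has two new steps. First, a volume argument shows that the left and right approximate null vectors of $M-z$ are always coupled by many of the coefficients. Second, the convexity of the trace norm turns this coupling into anticoncentration of the least singular value, without exposing any row. For complex Gaussian series we also compute the variance of polynomial LES, which identifies the factor two of \cite{JR1} as the multiplicity of an eigenvalue.

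\section{Notations and layout}

The results are stated in Section \ref{sec:main}, and Section \ref{sec:trunc} contains the preliminary reductions. Section \ref{sec:circ} derives the circular law from the least singular value bound, which is proved in Section \ref{sec:lsv}. The central limit theorem (CLT) is proved in Section \ref{sec:var}. Quoted tools are collected in the appendix.

We write $\|X\|$, $\|X\|_2$ and $\|X\|_1$ for the operator, Hilbert--Schmidt and trace norms, and $s_1(X)\ge\dots\ge s_n(X)$ for the singular values. The counter-identity matrix is $J$, and $\zeta^\circ=\zeta-\E\zeta$. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-r})$ for every $r$. The positive constants $C,c$ depend only on the parameters $K,\gamma,z$ introduced below. We always take $n$ sufficiently large.

\section{Main result}\label{sec:main}

Fix $K\ge3$ and $\gamma\in(0,1/2)$.

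\begin{defn}[Matrix series]\label{def:series}
A matrix series is a random matrix
\[
M=[m_{ij}]=\sum_{k=1}^N\xi_kA_k,\qquad N\le n^K,
\]
where the $A_k\in\CC^{n\times n}$ are deterministic, and the $\xi_k$ are independent real variables with $\E\xi_k=0$, $\E\xi_k^2=1$ and $\E\exp(\xi_k^2/K)\le2$. We call such variables \emph{real coefficients}. A \emph{complex coefficient} is $(\xi+i\xi')/\sqrt2$ with independent real coefficients $\xi,\xi'$.
\end{defn}

\begin{defn}[Covariance operators]
Let $\Sigma$ be the $n^2\times n^2$ matrix with entries $\E[m_{ij}\bar m_{i'j'}]$. Rearranging these entries gives two operators on $\CC^{n\times n}$,
\[
\Phi_1(X)=\E[M^*XM],\qquad \Phi_2(X)=\E[M^*XM^T].
\]
\end{defn}

\begin{cond}\label{cond}
The matrix series $M$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item (Balance) $\E[MM^*]=\E[M^*M]=I$.
\item (Density) $\|\Sigma\|\le K/n$.
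\item (No approximate symmetry) $\|\Phi_1(X)\|_2\le(1-\gamma)\|X\|_2$ whenever $\Tr X=0$, and $\|\Phi_2(X)\|_2\le(1-\gamma)\|X\|_2$ for all $X$.
\item Either $\E[M\otimes M]=0$ (the \emph{complex case}), or the $A_k$ are real and $\|\E[MXM]\|_2\le n^{-1/2-\gamma}\|X\|_2$ for all $X$ (the \emph{real case}).
\end{enumerate}
\end{cond}

To explain the name of (iii), let $U,V$ be fixed unitary matrices. A symmetry $UM=MV$ gives $\Phi_1(U)=V$, and a symmetry $UM^T=MV$ gives $\Phi_2(U)=V$. The first part of (iii) says that $\Phi_1$ is a quantum expander.

\begin{Thm}[Circular law]\label{thm:circ}
A sequence of matrix series satisfying Condition \ref{cond} with fixed $K,\gamma$ obeys the circular law.
\end{Thm}

\begin{Thm}[Least singular value]\label{thm:lsv}
Let $M$ satisfy Condition \ref{cond}. Fix $z\in\CC$, with $z\notin\RR$ in the real case. Then for $n\ge n_0(K,\gamma,z)$,
\[
\P\bigl(s_n(M-z)\le n^{-K-4}\bigr)\le n^{-\gamma/100}.
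\]
\end{Thm}

We give two families of examples. Let $\mathcal V\subset\CC^{n\times n}$ be a complex subspace with orthonormal basis $E_1,\dots,E_d$. We call $\mathcal V$ \emph{balanced} if $\sum E_kE_k^*=\sum E_k^*E_k=(d/n)I$. This does not depend on the basis.

\begin{cor}[More than half of the dimensions]\label{cor:half}
Fix $\epsilon>0$. Let $\mathcal V$ be balanced, and let $M=\sqrt{n/d}\,\sum_{k}x_kE_k$, where $(E_k)$ is any orthonormal basis of $\mathcal V$ and the $x_k$ are independent complex coefficients.
\begin{enumerate}[label=(\alph*)]
\item If $d\ge(\frac12+\epsilon)n^2$, then Condition \ref{cond} holds with some $\gamma=\gamma(\epsilon)$. Hence $M$ obeys the circular law and is invertible with probability tending to one.
\item If $n$ is even, $\mathcal V$ consists of centrosymmetric matrices, and $d\ge(\frac12+\epsilon)n^2/2$, then $M$ obeys the circular law.
\end{enumerate}
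\end{cor}

For instance, when $n$ is a power of two, (a) applies to the span of any $(\frac12+\epsilon)n^2$ tensor products of Pauli matrices. The $n^2/2$ products that commute with $J$ span the centrosymmetric matrices.

\begin{cor}[Repeated entries]\label{cor:pattern}
Partition the $n^2$ positions into classes of size at most $K$, so that no class meets a row or a column twice. Put $m_{ij}=x_{c(i,j)}/\sqrt n$, where $c(i,j)$ is the class of $(i,j)$. Suppose that for any two distinct lines (rows or columns), at most $(1-\gamma)n$ classes meet both. If the $x_c$ are independent complex coefficients, then $M$ obeys the circular law. The same holds for real coefficients if, in addition, at most $n^{1/2-\gamma}$ classes meet both a given row and a given column.
\end{cor}

An example is the random sign matrix subject to $x_{ij}=x_{2i-j,\,3i-2j}$, with indices modulo $n$ and $\gcd(n,6)=1$. Here two lines have at most two classes in common.

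Our last result is for Gaussian coefficients. It does not need (i) or (iii).

\begin{Thm}[CLT]\label{thm:clt}
Let $M$ be a Gaussian matrix series with $\E[M\otimes M]=0$ and $\|\Sigma\|\le K/n$. Let $f(z)=\sum_{j=0}^da_jz^j$, and suppose that the limits
\[
\sigma_j^2=\lim_{n\to\infty}\ j\bigl(\Tr\Phi_1^j+\mathbf 1_{\{j\ge3\}}\Tr\Phi_2^j\bigr),\qquad 1\le j\le d,
\]
exist. Then $\operatorname{L}_f^\circ(M)$ converges in distribution to a circularly symmetric complex Gaussian variable with variance $\sum_{j=1}^d|a_j|^2\sigma_j^2$.
\end{Thm}

For a Gaussian centrosymmetric matrix of even size, $\Phi_1$ is the orthogonal projection onto the span of $I$ and $J$, and $\|\Phi_2\|\le2/n$. Thus $\sigma_j^2=2j$, as in \cite{JR1}.

\begin{rem}
The skew-symmetric matrices form a balanced subspace of dimension $n(n-1)/2$, and for odd $n$ they are all singular. So (iii) cannot be removed from Theorem \ref{thm:lsv}, and $1/2$ is the optimal constant for invertibility in Corollary \ref{cor:half}(a). We do not know whether the circular law itself needs (iii). Exact block symmetries can be removed by passing to the blocks, as in Corollary \ref{cor:half}(b), but our proof does not cover a symmetry that is broken by an amount tending to zero.
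\end{rem}

\section{Truncation and reduction}\label{sec:trunc}

Condition \ref{cond}(ii) says that $\sum_k|\Tr X^*A_k|^2\le(K/n)\|X\|_2^2$ for all $X$. Equivalently, the Gram matrix $[\Tr A_k^*A_l]$ has norm at most $K/n$. Together with (i), this gives
\begin{equation}\label{eq:basic}
\|A_k\|_2^2\le\frac Kn,\qquad \sum_k\|A_k\|_2^2=n,\qquad \sum_k|w^*A_kv|^2\le\frac Kn\|w\|^2\|v\|^2 .
\end{equation}
For unit $w,v$, the variable $w^*Mv$ is therefore subgaussian with variance proxy $C/n$. A union bound over nets of the sphere gives $\P(\|M\|>C)\le e^{-n}$.

Replace $\xi_k$ by $\xi_k\mathbf 1_{\{|\xi_k|\le\log n\}}$, centered and normalized. This preserves (i)--(iv), and the new variables are uniformly subgaussian. With overwhelming probability it changes $M$ by less than any fixed power of $1/n$. Such a change is negligible for the least singular value bound proved below, and then also for $\frac1n\log|\det(M-z)|$. In these two estimates we may thus assume that
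\[
|\xi_k|\le\ell:=2\log n .
\]

Fix $z$ and put $Y=M-z=\sum_is_iw_iv_i^*$, a singular value decomposition. Define
\[
B_k=\begin{pmatrix}0&A_k\\A_k^*&0\end{pmatrix},\quad Z=\begin{pmatrix}0&zI\\\bar zI&0\end{pmatrix},\quad W=\sum_k\xi_kB_k,\quad H=W-Z.
\]
Note that $\sum_kB_k^2=I$. For $\eta>0$, let
\[
G=(H-i\eta)^{-1},\qquad p(\eta)=\frac1{2n}\Im\Tr G=\frac1n\sum_i\frac{\eta}{s_i^2+\eta^2}.
\]
When $k$ is understood, $G_t$ denotes the resolvent of $H+tB_k$, and $\partial_k$ is the derivative in the direction $B_k$. Taylor expansion at $\xi_k=0$ gives, for smooth $f$,
\begin{equation}\label{eq:ibp}
\bigl|\E[\xi_kf(H)]-\E[\partial_kf(H)]\bigr|\le C\,\E\sup_{|t|\le2\ell}|\partial_k^2f(H+tB_k)|.
\end{equation}

Let $y=y(\eta)$ be the unique positive solution of $y=(\eta+y)/(|z|^2+(\eta+y)^2)$, and put $G_*=-(Z+i(\eta+y))^{-1}$. The diagonal blocks of $G_*$ are $iyI$, and $\|G_*\|^2=y/(\eta+y)\le1$. Set
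\[
a=\gamma/20,\qquad \eta_1=n^{-a}.
\]
The next lemma is of a known type \cite{HT,BBvH,BvH}. We include a proof in the form we need.

\begin{lemma}\label{lem:weak}
Uniformly for $\eta\in[\eta_1,1/\eta_1]$, we have $\|\E G-G_*\|\le\eta_1^2$. Moreover, for each deterministic $X$ we have $|\Tr XG^\circ|\le\eta_1^2\|X\|_2$ with overwhelming probability.
\end{lemma}

\begin{proof}
With $X'=GXG$, the resolvent identity gives
\[
\Tr X(G_t-G)=-t\Tr X'B_k+t^2\Tr X'B_kG_tB_k .
\]
We have $\sum_k|\Tr X'B_k|^2\le(2K/n)\|X'\|_2^2$. The last trace is at most $\eta^{-1}\|X'B_k\|_2\|B_k\|_2$ in modulus, and $\sum_k\|X'B_k\|_2^2=\|X'\|_2^2$. Hence
\begin{equation}\label{eq:var}
\sum_k\sup_{|t|\le2\ell}|\Tr X(G_t-G)|^2\le C\ell^4n^{-1}\eta_1^{-6}\|X\|_2^2 .
\end{equation}
Lemma \ref{A:conc} gives the second assertion. It also bounds $\E|\Tr XG^\circ|^2$ by a multiple of the right side of \eqref{eq:var}.

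Let $\mathcal L(X)=\sum_kB_kXB_k$. For unit vectors $x,x'$, apply \eqref{eq:ibp} to $f=x^*B_kGx'$. Since $\|B_kG_tx'\|\le2\|B_kGx'\|$, the second derivative is at most $Cn^{-1/2}\eta^{-2}\|B_kx\|\|B_kGx'\|$. Summing over $k$ by Cauchy--Schwarz, we get
\[
\|\E[WG]+\E[\mathcal L(G)G]\|\le Cn^{-1/2}\eta_1^{-3}.
\]
Next, $x^*\mathcal L(G^\circ)e_j=\Tr G^\circ\mathcal L(e_jx^*)$, and
\[
\sum_j\|\mathcal L(e_jx^*)\|_2^2=\sum_{k,l}\Tr(B_kB_l)\,x^*B_kB_lx\le 2K/n .
\]
The variance bound therefore gives $\|\E[\mathcal L(G^\circ)G]\|\le C\ell^2n^{-1}\eta_1^{-4}$. As $WG=I+(Z+i\eta)G$, the matrix $R=\E G$ satisfies
\[
I+(Z+i\eta+\mathcal L(R))R=\mathcal E,\qquad\|\mathcal E\|\le Cn^{-1/2}\eta_1^{-3}.
\]
In particular $\|R^{-1}\|\le C/\eta_1$, and $-R^{-1}=\Lambda+\mathcal L(R)$ with $\Lambda=Z+i\eta-\mathcal ER^{-1}$.

Condition \ref{cond}(iv) gives $\|\E M^2\|\le n^{-\gamma}$, so $\|\mathcal L(G_*)-iyI\|\le n^{-\gamma}$. Thus $-G_*^{-1}=\Lambda'+\mathcal L(G_*)$ with $\|\Lambda'-Z-i\eta\|\le n^{-\gamma}$. Both $\Im\Lambda$ and $\Im\Lambda'$ are at least $\eta_1/2$. Lemma \ref{A:dyson} now yields
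\[
\|R-G_*\|\le C\eta_1^{-2}\bigl(n^{-1/2}\eta_1^{-4}+n^{-\gamma}\bigr)\le\eta_1^2.\qedhere
\]
\end{proof}

Apply the lemma to $X=I/(2n)$ and to $X=B_k^2$, and use $\eta\,GG^*=\Im G$. We obtain
\begin{equation}\label{eq:pavg}
\E|p(\eta)-y(\eta)|^2\le C\eta_1^4,\qquad\eta\in[\eta_1,1/\eta_1],
\end{equation}
and we see that the following event has overwhelming probability:
\begin{equation}\label{eq:omega}
\Omega_1=\Bigl\{\|M\|\le C,\quad p(\eta_1)\le2,\quad\max_k\|B_kG(\eta_1)\|_2^2\le\frac{4K}{n\eta_1}\Bigr\}.
\end{equation}

\section{Circular law for matrix series}\label{sec:circ}

\begin{proof}[Proof of Theorem \ref{thm:circ}, given Theorem \ref{thm:lsv}]
Fix $z\notin\RR$ and let $\mathcal U(\eta)=\frac1{2n}\sum_i\log(s_i^2+\eta^2)$, so that $\mathcal U'=p$. With probability tending to one, $\Omega_1$ occurs and $s_n\ge n^{-K-5}$. In that case
\[
0\le\mathcal U(\eta_1)-\mathcal U(0)\le C\eta_1p(\eta_1)\log n=o(1),\qquad \mathcal U(1/\eta_1)=\log(1/\eta_1)+o(1).
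\]
By \eqref{eq:pavg}, it follows that
\[
\frac1n\log|\det(M-z)|-\Bigl(\log(1/\eta_1)-\int_{\eta_1}^{1/\eta_1}y(\eta)\,d\eta\Bigr)\longrightarrow0
\]
in probability. The expression in parentheses does not depend on the ensemble. The complex Ginibre ensemble satisfies Condition \ref{cond} and obeys the circular law, so Lemma \ref{A:repl} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:half}]
Consider any matrix series satisfying (i) with $\|\Sigma\|\le(2-\epsilon')/n$. Since $\Tr\Sigma=n$,
\[
\|\Sigma-I/n\|_2^2=\|\Sigma\|_2^2-1\le1-\epsilon'.
\]
The covariance $I/n$ corresponds to the operators $X\mapsto(\Tr X)I/n$ and $X\mapsto X^T/n$. Rearranging entries preserves the Hilbert--Schmidt norm. Hence both norms in (iii) are at most $\sqrt{1-\epsilon'}+1/n$.

In (a), $\Sigma$ is $n/d$ times a projection, so this applies. Conditions (i), (ii) and (iv) are immediate. In (b), $M$ commutes with $J$, so it is the direct sum of its restrictions to the two eigenspaces of $J$. Each has size $s=n/2$, satisfies (i), and has covariance of norm at most $n/d\le((\frac12+\epsilon)s)^{-1}$. Theorem \ref{thm:circ} applies to each block.
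\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pattern}]
Each class is a partial permutation matrix, which gives (i). The classes are disjoint, which gives (ii). We have
\[
\Phi_1(X)_{jj'}=\frac1n\sum_{c(i,j)=c(i',j')}X_{ii'},\qquad \Phi_2(X)_{ji'}=\frac1n\sum_{c(i,j)=c(i',j')}X_{ij'} .
\]
Thus $\Phi_1$ sends the diagonal part of $X$ to $(\Tr X)I/n$, and it preserves the off-diagonal matrices. On these it acts by a nonnegative matrix. Each row sum or column sum of that matrix is $1/n$ times the number of classes meeting two given columns or two given rows. For $\Phi_2$, the corresponding sums count the classes meeting a given row and a given column. The Schur test gives (iii). In the real case it also gives (iv), because $\E[MXM]=\Phi_2(X^T)^T$.
\end{proof}

\section{Proof of the least singular value bound}\label{sec:lsv}

We measure how strongly the coefficients couple two vectors by
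\[
\nu(w,v)=\sum_k\|A_k\|_2\,|w^*A_kv|.
\]
This is a seminorm in each variable, and $\nu(w,v)\le\sqrt K\|w\|\|v\|$ by \eqref{eq:basic}. The proof rests on two propositions, both under the hypotheses of Theorem \ref{thm:lsv}.

\begin{prop}\label{prop:pairs}
There is $\delta=\delta(K,\gamma,z)>0$ such that, with overwhelming probability, $\nu(w,v)\ge\delta$ for all unit vectors $w,v$ with $\|Y^*w\|\le\eta_1$ and $\|Yv\|\le\eta_1$.
\end{prop}

\begin{prop}\label{prop:wegner}
Let $q(\eta)=\frac1n\sum_i(s_i^2+\eta^2)^{-1/2}$ and $\eta_2=n^{-1/2-a/4}$. Then $\E q(\eta_2)^2\le C\log^4n$.
\end{prop}

The first proposition is where (iii) is used. It fails for a centrosymmetric matrix, where $\nu(w,v)=0$ whenever $Jw=w$ and $Jv=-v$.

\subsection{Proof of Proposition \ref{prop:pairs}}

We combine the two unit vectors into one by setting
\[
u=(\bar w,v),\qquad \hat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad\text{so that}\quad \hat Yu=(Yv,\overline{Y^*w}).
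\]
In this subsection we identify $\CC^{2n}$ with $\RR^{4n}$. Inner products, adjoints, traces and determinants on this space are the real ones, and $x\otimes x$ is the map $x'\mapsto\langle x,x'\rangle x$. Define
\[
S(u)=n\sum_k\hat A_ku\otimes\hat A_ku,\qquad \Psi(T)=\sum_k\hat A_k^*T\hat A_k .
\]
Then $S(u)/n$ is the covariance of $\hat Yu$, and
\begin{equation}\label{eq:dual}
\Tr TS(u)=n\langle u,\Psi(T)u\rangle .
\end{equation}
By \eqref{eq:basic}, $\|S(u)\|\le2K$. By (i), $\Psi$ preserves both the identity and the trace.

Let $\mathcal A$ be the algebra of maps $(x_1,x_2)\mapsto(a_1x_1+b_1\bar x_1,\,a_2x_2+b_2\bar x_2)$ with $a_i,b_i\in\CC$. In real coordinates these are the matrices $(I_n\otimes\alpha_1)\oplus(I_n\otimes\alpha_2)$ with $\alpha_i\in\RR^{2\times2}$. Let $\Pi$ be the orthogonal projection onto $\mathcal A$. It is given by normalized partial traces, so it preserves positivity, the identity and the trace. We claim that
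\begin{equation}\label{eq:gap}
\|T\|_2^2-\|\Psi(T)\|_2^2\ge\gamma\|T-\Pi T\|_2^2 .
\end{equation}
To see this, write $Tx=Xx+X'\bar x$, so that $\|T\|_2^2=2\|X\|_2^2+2\|X'\|_2^2$. The map $\Psi$ sends $X$ to
\[
\E\begin{pmatrix}\bar MX_{22}M^T&\bar MX_{21}M\\M^*X_{12}M^T&M^*X_{11}M\end{pmatrix}.
\]
The four maps here are $\Phi_1$, $\Phi_2$ and the complex conjugates of their adjoints. On $X'$, the map $\Psi$ vanishes in the complex case and acts by the same formula in the real case. Hence $\Psi$ preserves $\mathcal A$ and $\mathcal A^\perp$, with norms at most $1$ and $1-\gamma$ respectively. This proves \eqref{eq:gap}.

The inequality $\det\Psi(T)\ge\det T$ is familiar from operator scaling \cite{Gu}, where spectral gaps have also been used \cite{KLR}. We need the following stability version.

\begin{lemma}\label{lem:det}
Let $0\le S\le2KI$ and $\Pi S\ge\kappa I$, where $\kappa>0$. Put $T_\sigma=\sigma(S+\sigma)^{-1}$ and $\beta=\gamma\kappa/(2K+1)$. Then for $0<\tau\le1$,
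\[
\frac{\det T_\tau}{\det\Psi(T_\tau)}\le e^{4n}\det(S+\tau)^\beta .
\]
\end{lemma}

\begin{proof}
Write $T=T_\sigma$ and $h(\sigma)=\log\det\Psi(T)-\log\det T$, so that $h(\infty)=0$. Since $\sigma\partial_\sigma T=T-T^2$,
\[
-\sigma h'(\sigma)=\Tr\bigl[\Psi(T)^{-1}\Psi(T^2)\bigr]-\Tr T=\Tr\bigl[\Psi(T)^{-1}\bigl(\Psi(T^2)-\Psi(T)^2\bigr)\bigr].
\]
We have $\Psi(T)^{-1}\ge I$. Also $\Psi(T^2)-\Psi(T)^2=\sum_kV_k^*V_k\ge0$, where $V_k=T\hat A_k-\hat A_k\Psi(T)$. Thus \eqref{eq:gap} gives
\[
-\sigma h'(\sigma)\ge\|T\|_2^2-\|\Psi(T)\|_2^2\ge\gamma\bigl(\Tr T^2-\|\Pi T\|_2^2\bigr)\ge0.
\]
For $\sigma\le1$ we have $I-T\ge S/(2K+1)$. Hence $\Pi T\le(1-\beta/\gamma)I$, and $\|\Pi T\|_2^2\le(1-\beta/\gamma)\Tr T$. It follows that
\[
h(\tau)\ge\int_\tau^1\bigl(\beta\Tr T-\Tr(T-T^2)\bigr)\frac{d\sigma}\sigma\ge\beta\log\frac{\det(S+1)}{\det(S+\tau)}-4n .
\]
As $\det(S+1)\ge1$, this is the claim.
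\end{proof}

The next lemma bounds the probability that a fixed $u$ is an approximate null vector. The use of the Brascamp--Lieb inequality for this purpose follows \cite{RV15}.

\begin{lemma}\label{lem:small}
Let $0<\tau\le1$, and suppose that $n\|\hat A_ku\|^2\le\tau^3$ for all $k$. Then, with $C$ independent of $\tau$,
\[
\E\exp\Bigl(-\frac n{2\tau}\|\hat Yu\|^2\Bigr)\le C^n\det(I+S(u)/\tau)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $x_k=\sqrt{n/\tau}\,\hat A_ku$, discarding zero vectors, and let $\varphi_k$ be the characteristic function of $\xi_k$. By the Fourier formula for the Gaussian, the left side is at most
\[
\int_{\RR^{4n}}e^{-\|g\|^2/2}\prod_k|\varphi_k(\langle g,x_k\rangle)|\,dg\le\int_{\RR^{4n}}\prod_{i}e^{-g_i^2/4}\prod_kh_k(\langle g,x_k\rangle)\,dg .
\]
Here $h_k(t)=|\varphi_k(t)|e^{-\tau t^2/(8K)}$, and we used $\|S(u)\|\le2K$.

List the coordinate vectors and the $x_k$ together as $(b_j)$, with the corresponding functions $h_j$. Then $\Xi=\sum_jb_j\otimes b_j=I+S(u)/\tau$. The numbers $c_j=\|\Xi^{-1/2}b_j\|^2$ sum to $4n$. After the substitution $g=\Xi^{-1/2}g'$, Lemma \ref{A:BL} bounds the last integral by
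\[
(\det\Xi)^{-1/2}\prod_j\Bigl(\int_\RR h_j(\sqrt{c_j}\,t)^{1/c_j}\,dt\Bigr)^{c_j}.
\]
For a coordinate vector the inner integral is $2\sqrt\pi$. For $x_k$ we have $c_j\le\|x_k\|^2\le\tau^2$. Also $|\varphi_k(t)|\le e^{-t^2/4}$ for $|t|\le c$, since the third moments are bounded. So the inner integral is at most
\[
2\sqrt\pi+\int_{|t|>c/\tau}e^{-\tau t^2/(8K)}\,dt\le C .\qedhere
\]
\end{proof}

Although $u$ ranges over a set of dimension about $4n$, the matrix $S(u)$ takes few essentially different values.

\begin{lemma}\label{lem:few}
For fixed $\tau>0$ and large $n$, the set of all $u$ can be split into at most $e^n$ classes, such that $\|S(u)-S(u')\|_2\le\tau\sqrt n$ within each class.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a $4n\times4n$ matrix of independent standard real Gaussians. The Gram matrix of the $\hat A_k$ has norm at most $4K/n$. Therefore
\[
\E[\Psi(\Gamma)\Psi(\Gamma)^*]=\E[\Psi(\Gamma)^*\Psi(\Gamma)]=\sum_{k,l}\Tr(\hat A_k\hat A_l^*)\,\hat A_k^*\hat A_l\le\frac{4K}nI.
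\]
By \eqref{eq:dual} and Lemma \ref{A:gauss}(a),
\[
\E\sup_u\Tr\Gamma S(u)\le2n\,\E\|\Psi(\Gamma)\|\le C\sqrt{n\log n}.
\]
By Lemma \ref{A:gauss}(b), $\exp(C\tau^{-2}\log n)$ classes suffice.
\end{proof}

\begin{lemma}\label{lem:vol}
For every $\theta>0$ there is $\delta'>0$ such that, for large $n$, the set
\[
\{(\bar w,v):\ \|w\|\le2,\ \|v\|\le2,\ \nu(w,v)\le\delta'\}
\]
has volume at most $\theta^n$ times that of the unit ball of $\RR^{4n}$.
\end{lemma}

\begin{proof}
Let $g,g'$ be independent complex Gaussian vectors in $\CC^n$ with covariance $I/n$. The ratio of the volumes is at most $C^n\P(\nu(g,g')\le\delta',\ \|g'\|\le2)$.

Consider the seminorm $\nu_0(v)=n^{-1/2}\sum_k\|A_k\|_2\|A_kv\|$. By \eqref{eq:basic} and (i), we have $\nu_0(v)\le\|v\|$ and $\E\nu_0(g')\ge c$. Also $\E\nu(g,v)\ge c\,\nu_0(v)$ for fixed $v$. Apply Lemma \ref{A:gauss}(c) first to $\nu_0$, and then to $\nu(\cdot,g')$ on the event $\{\nu_0(g')>r\}$. For small $r$ and $\delta'\le cr$, the probability above is at most
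\[
(Cr)^{cn}+(C\delta'/r)^{cr^2n}.
\]
Choose first $r$ and then $\delta'$ sufficiently small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pairs}]
Let $\delta\in(0,1)$ be a constant to be chosen, and put $\tau=\delta^2$. The constants $C$ and $\kappa$ below do not depend on $\delta$.

Suppose that $\Omega_1$ occurs, and that $w,v$ are unit vectors with $\|Y^*w\|,\|Yv\|\le\eta_1$. For $x=(w,v)$ we have $\|(H-i\eta_1)x\|\le2\eta_1$. Hence \eqref{eq:omega} gives
\begin{equation}\label{eq:deloc}
n\|\hat A_ku\|^2=n\|B_kx\|^2\le16K\eta_1\le\tau^3\qquad\text{for all }k.
\end{equation}
Next we show that
\begin{equation}\label{eq:kappa}
\Pi S(u)\ge\kappa I
\end{equation}
for some $\kappa=\kappa(K,z)>0$. This means that $\E\|\Re(\omega M'v)\|^2\ge\kappa$ and $\E\|\Re(\omega M'^T\bar w)\|^2\ge\kappa$ for all $|\omega|=1$, where the expectation is over an independent copy $M'$ of $M$. In the complex case both quantities equal $1/2$. In the real case the first is $\|\Re(\omega v)\|^2$. Taking the real part of $\omega Yv$, we get
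\[
|\Im z|\,\|\Im(\omega v)\|\le C\|\Re(\omega v)\|+\eta_1,
\]
which bounds $\|\Re(\omega v)\|$ from below. The same argument applies to $\bar w$.

Let $\mathcal B$ be the deterministic set of all $u=(\bar w,v)$ with $\|w\|=\|v\|=1$, $\nu(w,v)\le\delta$, $\Pi S(u)\ge\kappa I$, and $n\|\hat A_ku\|^2\le\tau^3$ for all $k$. By \eqref{eq:deloc} and \eqref{eq:kappa}, it is enough to prove that
\begin{equation}\label{eq:goal}
\P\bigl(\Omega_1\text{ occurs and }\|\hat Yu\|\le\delta\text{ for some }u\in\mathcal B\bigr)\le e^{-n}.
\end{equation}
Split $\mathcal B$ into classes by Lemma \ref{lem:few}. Fix one class and a point $u_0$ in it, and put
\[
T=\tau(S(u_0)+\tau)^{-1},\qquad\Delta=\det(S(u_0)+\tau).
\]
Let $\mathcal X$ be a maximal $\delta$-separated subset of the class. If the event in \eqref{eq:goal} is realized in this class, then $\|\hat Yu\|\le C\delta$ for some $u\in\mathcal X$. Within the class $\|S(u)-S(u_0)\|_1\le2\tau n$, so $\log\det(I+S(u)/\tau)$ differs from its value at $u_0$ by at most $2n$. Lemma \ref{lem:small} and Markov's inequality give, for each $u\in\mathcal X$,
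\begin{equation}\label{eq:onepoint}
\P(\|\hat Yu\|\le C\delta)\le C^n(\det T)^{1/2}=C^n\delta^{4n}\Delta^{-1/2}.
\end{equation}

The open balls of radius $\delta/2$ around the points of $\mathcal X$ are disjoint. We count them in two ways. First, by \eqref{eq:dual}, every $u$ in the class satisfies
\[
n\langle u,\Psi(T)u\rangle\le\Tr TS(u_0)+2\tau n\le6\tau n .
\]
Since $\Psi(T)\le I$, the balls lie in the ellipsoid $\{x:\langle x,\Psi(T)x\rangle\le9\delta^2\}$. Hence
\[
|\mathcal X|\le6^{4n}\det\Psi(T)^{-1/2}.
\]
Second, $\nu\le C\delta$ on these balls. Given $\theta>0$, Lemma \ref{lem:vol} shows that for sufficiently small $\delta$,
\[
|\mathcal X|\le(2/\delta)^{4n}\theta^n .
\]
Multiply each count by \eqref{eq:onepoint}, and apply Lemma \ref{lem:det} to the first product. The probability contributed by the class is at most
\[
C^n\min\bigl(\Delta^{\beta/2},\ \theta^n\Delta^{-1/2}\bigr)\le C^n\theta^{n\beta/(1+\beta)}.
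\]
There are at most $e^n$ classes. Choosing $\theta$ small, and then $\delta$, proves \eqref{eq:goal}.
\end{proof}

From now on, $\Omega$ is the intersection of $\Omega_1$ with the event of Proposition \ref{prop:pairs}. By \eqref{eq:basic}, on $\Omega$ we have
\begin{equation}\label{eq:coupling}
\sum_k|w_i^*A_kv_j|^2\ge\frac cn,\qquad\sum_k|w_i^*A_kv_j|\ge c\sqrt n\qquad\text{whenever }s_i,s_j\le\eta_1 .
\end{equation}
All random quantities in the rest of this section are bounded by fixed powers of $n$, so $\Omega^c$ contributes $o(1)$ to their expectations.

\subsection{Proof of Proposition \ref{prop:wegner}}

Let $\eta\in[\eta_2,\eta_1]$ and $D=(H^2+\eta^2)^{-1/2}$. Let $D_t$ be the same function of $H+tB_k$. Since $D(\eta)^2\le(\eta_1/\eta)^2D(\eta_1)^2$, on $\Omega$ we have
\[
\|B_kG\|^2=\|B_kD\|^2\le\frac{4K\eta_1}{n\eta^2}\le4Kn^{-a/2}.
\]
The identity $G_t=G(I+tB_kG)^{-1}$ then gives $D_t^2\le4D^2$ for $|t|\le2\ell$. The square root is operator monotone, so on $\Omega$
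\begin{equation}\label{eq:stable}
D_t\le2D,\qquad\|B_kD_t\|\le Cn^{-a/4}\qquad(|t|\le2\ell).
\end{equation}
Moreover, \eqref{eq:basic} gives
\begin{equation}\label{eq:DD}
\sum_k\Tr(B_kD)^2=2\sum_{i,j}\frac{\sum_k|w_i^*A_kv_j|^2}{\sqrt{(s_i^2+\eta^2)(s_j^2+\eta^2)}}\le2Knq^2 .
\end{equation}

Apply \eqref{eq:ibp} to $f=\Tr B_kG$. Its second derivative is $2\Tr(B_kG_t)^3$. We can write $G_t=D_t^{1/2}UD_t^{1/2}$ with $U$ unitary. With the Hermitian matrix $X=D_t^{1/2}B_kD_t^{1/2}$, this gives
\[
|\Tr(B_kG_t)^3|\le\|X\|\|X\|_2^2\le\|B_kD_t\|\Tr(B_kD_t)^2 .
\]
Using \eqref{eq:stable} and \eqref{eq:DD}, we obtain
\begin{equation}\label{eq:loop}
\Bigl|\E\Tr WG+\sum_k\E\Tr(B_kG)^2\Bigr|\le Cn^{1-a/4}\,\E q^2+o(1).
\end{equation}

Write $G=\left(\begin{smallmatrix}iP&R\\R^*&iQ\end{smallmatrix}\right)$, where $P=\eta(YY^*+\eta^2)^{-1}$ and $Q=\eta(Y^*Y+\eta^2)^{-1}$. Then
\[
-\sum_k\Tr(B_kG)^2=2\sum_k\Tr(A_kQA_k^*P)-2\Re\sum_k\Tr(A_kR^*A_kR^*).
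\]
By Condition \ref{cond}(iv), the second sum is at most $n^{-1/2-\gamma}\|R\|_2^2\le n^{1/2-\gamma}p/\eta\le nq$ in modulus. For the first sum, note that on $\Omega$ the singular values above $\eta_1$ contribute at most $2p(\eta_1)\le4$ to $p(\eta)$. So by \eqref{eq:coupling}, the first sum is at least $cn\max(p-4,0)^2$ on $\Omega$. Finally, $|\Tr WG|=|2n+\Tr(Z+i\eta)G|\le Cn(1+q)$. Substituting in \eqref{eq:loop}, we find that
\begin{equation}\label{eq:self}
\E p(\eta)^2\le C\bigl(1+\E q(\eta)+n^{-a/4}\E q(\eta)^2\bigr).
\end{equation}
By \eqref{eq:pavg}, this also holds for $\eta\in[\eta_1,1]$.

A term by term comparison shows that $q(\eta)\le1+4\sum_jp(2^j\eta)$, the sum being over $j\ge0$ with $2^j\eta\le1$. Let $\Theta$ be the supremum of $(\E p(\eta)^2)^{1/2}$ over $[\eta_2,1]$. On this interval $(\E q^2)^{1/2}\le1+C\Theta\log n$, and \eqref{eq:self} gives
\[
\Theta^2\le C\bigl(1+\Theta\log n+n^{-a/4}\Theta^2\log^2n\bigr).
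\]
Therefore $\Theta\le C\log n$, and the proposition follows. \qed

\subsection{Proof of Theorem \ref{thm:lsv}}

We resample one coefficient at a time, as in Stein's method of exchangeable pairs \cite{St}. The test function is the difference of two smoothings of the trace norm. It is nearly convex and has a sharp corner at the singular matrices. Put $\eta=\eta_2$ and $\eta_0=n^{-K-3}$, and define
\[
F_\sigma(X)=\sum_i\sqrt{s_i(X)^2+\sigma^2},\qquad \phi_k(t)=(F_{\eta_0}-F_\eta)(Y+tA_k).
\]
Thus $\phi_k(t)=\frac12\Tr f(H+tB_k)$, where $f'=g_{\eta_0}-g_\eta$ and $g_\sigma(x)=x/\sqrt{x^2+\sigma^2}$. Let
\[
r_k(t)=\phi_k(t)-\phi_k(0)-t\phi_k'(0).
\]

\textbf{Step 1 (Resampling).} Let $(\xi_k')$ be an independent copy of $(\xi_k)$, and put $t_k=\xi_k'-\xi_k$. Then $Y+t_kA_k$ has the same law as $Y$, and $\E[t_k\mid\xi]=-\xi_k$. Therefore
\[
\sum_k\E r_k(t_k)=\sum_k\E[\xi_k\phi_k'(0)]=\tfrac12\E\Tr\bigl[f'(H)(H+Z)\bigr].
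\]
Since $|f'(x)|\le\eta^2/(x^2+\eta^2)\le\eta/\sqrt{x^2+\eta^2}$, we get
\begin{equation}\label{eq:stein}
\sum_k\E r_k(t_k)\le Cn\eta\,(1+\E q).
\end{equation}

\textbf{Step 2 (Near convexity).} In an eigenbasis of $H+tB_k$, with eigenvalues $x_i$,
\begin{equation}\label{eq:hess}
\phi_k''(t)=\frac12\sum_{i,j}\frac{f'(x_i)-f'(x_j)}{x_i-x_j}\,|(B_k)_{ij}|^2 ,
\end{equation}
where the quotient means $f''(x_i)$ if $x_i=x_j$. The function $f'$ is odd, and it is nonnegative on $[0,\infty)$. So the quotient is nonnegative when $x_ix_j\le0$. For $x>0$ we have $f''(x)\ge-g_\eta'(x)\ge-2\eta/(x+\eta)^2$. Hence when $x_ix_j>0$, the quotient is at least
\[
-\frac{2\eta}{(|x_i|+\eta)(|x_j|+\eta)} .
\]
It follows that $\phi_k''(t)\ge-\eta\Tr(B_kD_t)^2$. By \eqref{eq:stable}, on $\Omega$ the function
\[
\psi_k(t)=r_k(t)+2\eta t^2\Tr(B_kD)^2
\]
is convex on $[-2\ell,2\ell]$. It is nonnegative there, because $\psi_k(0)=\psi_k'(0)=0$. Combining \eqref{eq:stein}, \eqref{eq:DD} and Proposition \ref{prop:wegner}, we obtain
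\begin{equation}\label{eq:upper}
\E\Bigl[\mathbf 1_\Omega\sum_k\psi_k(t_k)\Bigr]\le Cn\eta\log^6n .
\end{equation}

\textbf{Step 3 (The corner).} Suppose that $\Omega$ occurs and $s_n\le\eta_0/2$. Fix $k$ and put $\zeta_i=w_i^*A_kv_i$. The trace norm dominates the sum of the moduli of the diagonal entries in any pair of orthonormal bases. Hence
\[
F_{\eta_0}(Y+tA_k)\ge\sum_i|s_i+t\zeta_i|\ge\sum_{i<n}g_{\eta_0}(s_i)(s_i+t\Re\zeta_i)+|t||\zeta_n|-s_n .
\]
The derivative of the left side at $t=0$ is $\sum_ig_{\eta_0}(s_i)\Re\zeta_i$. We also have $g_{\eta_0}(s_n)\le1/2$, and $\sqrt{s^2+\eta_0^2}-sg_{\eta_0}(s)\le\eta_0$ for all $s$. So the first order Taylor remainder of $F_{\eta_0}(Y+tA_k)$ is at least $\frac12|t||\zeta_n|-2n\eta_0$. By the analogue of \eqref{eq:hess}, that of $F_\eta(Y+tA_k)$ is at most $t^2\|A_k\|_2^2/\eta$. Taking $t=\pm n^{-2}$ gives
\[
n^2\psi_k(\pm n^{-2})\ge\chi_k:=\tfrac12|w_n^*A_kv_n|-2n^3\eta_0-\frac{\|A_k\|_2^2}{n^2\eta}.
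\]
By \eqref{eq:coupling}, \eqref{eq:basic} and $N\le n^K$, we have $\sum_k\chi_k\ge c\sqrt n$.

Convexity gives $\psi_k(t)\ge\frac12\max(\chi_k,0)$ for $\frac12\le|t|\le2\ell$. The Paley--Zygmund inequality gives $\P(|\xi_k'-x|\ge\frac12)\ge c$ for every real $x$. Therefore
\begin{equation}\label{eq:lower}
\E\Bigl[\mathbf 1_\Omega\sum_k\psi_k(t_k)\Bigr]\ge c\sqrt n\;\P\bigl(\Omega\cap\{s_n\le\eta_0/2\}\bigr).
\end{equation}
Since $\eta=n^{-1/2-a/4}$, the bounds \eqref{eq:upper} and \eqref{eq:lower} yield
\[
\P\bigl(s_n\le\tfrac12n^{-K-3}\bigr)\le Cn^{-\gamma/80}\log^6n .
\]
Undoing the truncation proves the theorem. \qed

\section{Calculation of variance}\label{sec:var}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Consider a joint moment of the variables $\Tr M^j$ and $\Tr\bar M^j$, $1\le j\le d$. By Wick's formula, it is a sum over bijections between the factors $M$ and the factors $\bar M$. In particular $\E\Tr M^j=0$. Each bijection gives a graph with one vertex for each matched pair. A vertex carries the tensor $\Sigma$, with two legs from $M$ and two from $\bar M$, and the traces join the legs into edges. The value of the graph is the product of the values of its components. We examine one component.

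We have $\|\Sigma\|_2\le K$. Viewed as a map from one leg to the other three, $\Sigma$ has operator norm at most $K/\sqrt n$, because $\sum_j\|\Sigma(x\otimes e_j)\|^2\le K^2\|x\|^2/n$. Joining the two legs from $M$, or the two from $\bar M$, into a loop leaves a matrix of Hilbert--Schmidt norm at most $K/\sqrt n$. Finally, by Cauchy--Schwarz, the value of a graph without loops is at most the product of the Hilbert--Schmidt norms of its vertices.

It follows that a component is $O(n^{-1/2})$ if some vertex has exactly one loop. The same is true if two vertices are joined by exactly one edge, as one sees by merging them. The following cases remain.

\textbf{Case 1 (One vertex with two loops).} The value is $\E|\Tr M|^2=\Tr\Phi_1\le K$.

\textbf{Case 2 (Two vertices joined by four edges).} This pairs $\Tr M^2$ with $\Tr\bar M^2$. There are two bijections, each of value $\Tr\Phi_1^2$.

\textbf{Case 3 (A ring of $j\ge3$ vertices with doubled edges).} Suppose that at one vertex both legs from $M$ lead to the same neighbour. Then this holds all around the ring. The value is the trace of a product of $j$ operators on $\CC^{n^2}$ of norm at most $K/n$, so it is $O(1/n)$. Otherwise the component pairs one $\Tr M^j$ with one $\Tr\bar M^j$, by a rotation or a reflection of the cycle. There are $j$ of each, and their respective values are
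\begin{align*}
\sum_{k_1,\dots,k_j}|\Tr A_{k_1}\cdots A_{k_j}|^2&=\Tr\Phi_1^j,\\
\sum_{k_1,\dots,k_j}\overline{\Tr A_{k_1}\cdots A_{k_j}}\,\Tr A_{k_j}\cdots A_{k_1}&=\Tr\Phi_2^j .
\end{align*}

All components have bounded values. So the joint moments converge to those of independent circularly symmetric complex Gaussians with variances $\sigma_j^2$. The theorem follows by the method of moments.
\end{proof}

\appendix
\section{}

\begin{lemma}[{\cite[Theorem 6.7]{BLM}}]\label{A:conc}
Let $F$ be a real function of independent variables, and let $F_k$ be its infimum over the $k$th variable. If $\sum_k(F-F_k)^2\le v$, then $\P(F-\E F>t)\le e^{-t^2/(2v)}$ for all $t>0$.
\end{lemma}

\begin{lemma}[\cite{HT,HRS}]\label{A:dyson}
Let $\mathcal L(X)=\sum_kB_kXB_k$ with Hermitian $B_k$. If $\Im\Lambda>0$, the equation $-R^{-1}=\Lambda+\mathcal L(R)$ has a unique solution $R(\Lambda)$ with $\Im R>0$. It is the matrix-valued expectation of $(\sum_kB_k\otimes\mathbf s_k-\Lambda)^{-1}$, where the $\mathbf s_k$ are free semicircular elements. Consequently $\|R(\Lambda)-R(\Lambda')\|\le\epsilon^{-2}\|\Lambda-\Lambda'\|$ whenever $\Im\Lambda,\Im\Lambda'\ge\epsilon I$.
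\end{lemma}

\begin{lemma}[Geometric Brascamp--Lieb inequality, \cite{Ball}]\label{A:BL}
Let unit vectors $u_j\in\RR^m$ and numbers $c_j>0$ satisfy $\sum_jc_j\,u_j\otimes u_j=I$. For nonnegative integrable functions $f_j$,
\[
\int_{\RR^m}\prod_jf_j(\langle x,u_j\rangle)^{c_j}\,dx\le\prod_j\Bigl(\int_\RR f_j\Bigr)^{c_j}.
\]
\end{lemma}

\begin{lemma}\label{A:gauss}
The following hold with absolute constants.
\begin{enumerate}[label=(\alph*)]
\item \cite[Theorem 4.1.1]{Tr} An $m\times m$ matrix $X$ with centered jointly Gaussian entries satisfies $(\E\|X\|)^2\le2\log(2m)\max(\|\E XX^*\|,\|\E X^*X\|)$.
\item (Sudakov; see \cite[Section 7.4]{Ve}) If $g$ is a standard Gaussian vector, a bounded set $\mathcal T$ can be covered by $\exp\bigl(Cr^{-2}(\E\sup_{x\in\mathcal T}\langle g,x\rangle)^2\bigr)$ balls of radius $r$.
\item Let $g$ be a complex Gaussian vector in $\CC^n$ with covariance $I/n$. Let $\nu$ be a seminorm with $\nu(x)\le b\|x\|$ and $\E\nu(g)\ge\mu>0$. Then $\P(\nu(g)\le t\mu)\le(Ct)^{cn\mu^2/b^2}$ for $0<t\le1/C$.
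\end{enumerate}
\end{lemma}

Part (c) is the theorem of Lata{\l}a and Oleszkiewicz \cite{LO}, combined with the fact that the median and the mean of a Gaussian seminorm are comparable.

\begin{lemma}[Replacement principle, {\cite[Theorem 2.1]{TV}}]\label{A:repl}
Let $M,M'$ be random $n\times n$ matrices such that $\frac1n(\|M\|_2^2+\|M'\|_2^2)$ is bounded in probability. Suppose that $\frac1n\log|\det(M-z)|-\frac1n\log|\det(M'-z)|\to0$ in probability for almost every $z$. Then $\mu_M-\mu_{M'}\to0$ in probability.
\end{lemma}

\end{document}
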